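# A Vertex-Counting Approach to the Sample Complexity of Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many pairwise comparisons are needed to locate a linear preference vector in $\mathbb R^n$ when the context differences are isotropic Gaussian. The main theorem of Simeone's thesis on Large Language Model alignment asserts that order $\sqrt n\,\log(n/\delta)/\epsilon$ comparisons give Euclidean error below $\epsilon$ with confidence $1-\delta$.

**That theorem is false in high dimension, so it cannot be proved as printed.** We disprove it and prove the statement that should replace it: after
$$k\ge\frac{14n+6\log(1/\delta)}{\epsilon}$$
comparisons, with probability greater than $1-\delta$, every feasible unit vector is within $\epsilon$ of the true one. This rate is known and is optimal up to constants. Our contribution is a short proof with explicit constants, consisting of one union bound over the vertices of the feasibility region.

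The same argument proves the printed formula, with its own constant, for $n\le 8$, and in every dimension when $\delta$ is small enough.

**Keywords:** Preference Learning, Feasibility Region, Sample Complexity, Random Cones

# 1 | Introduction

A system that chooses between two answers on behalf of a user must first learn what the user values. In the model of Simeone [1], each answer has $n$ numerical features, and the user prefers the answer whose feature vector has the larger inner product with an unknown unit vector $\mathbf v^*$. Each observed choice confines $\mathbf v^*$ to a halfspace. The question is how fast the intersection of these halfspaces shrinks.

### Motivation

The main result of [1], its Theorem 4.2, answers this question by treating the coordinates two at a time. This reduction is invalid, and its conclusion conflicts with a lower bound of Long [2]. A correct guarantee follows from Balcan and Long [4], through a multi-scale argument that rests on Vapnik–Chervonenkis (VC) theory.

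### Goal

We seek a direct proof that holds in every dimension, loses no logarithmic factor, and relies on no uniform convergence theorem.

### Original Contribution

We bound the radius of the feasibility region by a binomial tail (Theorem 4.1) and read off the sample complexity (Theorem 4.2). The proof needs only the description of a polyhedral cone by its extreme rays and two elementary facts about angles. Counting vertices in expectation is an established technique in stochastic geometry [8, 9]. What we add is the observation that it gives the optimal non-asymptotic guarantee in a few lines.

We also determine, up to a constant factor in $\log(n/\delta)$, when the formula of [1] is valid for small $\epsilon$ (Corollaries 1 and 2).

## 1.1. Paper Outline

Chapter 2 reviews earlier work, and Chapter 3 fixes the model and the claim under examination. Chapter 4 proves the upper and lower bounds. Chapter 5 compares them with the claim, and Chapter 6 concludes.

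# 2 | Related Works

We first recall what is known about the rate, and then identify the sources of our method.

## 2.1. Related Problems and Solutions

### Learning a Halfspace

Our problem is equivalent to learning a homogeneous halfspace under the uniform distribution on the sphere. Long [2, 3] showed that its sample complexity is $\Theta((n+\log(1/\delta))/\epsilon)$ when computation is unrestricted. Hsu and Mazumdar [5, Theorem 2] restate his lower bound for Euclidean error. Our Theorem 4.3 follows the same counting argument, and we claim no novelty for it.

Balcan and Long [4] proved that every consistent hypothesis attains this rate. Theirs is the simplest earlier proof of that statement known to us. It combines four ingredients:

- an estimate of the disagreement between two halfspaces outside a margin;
- an induction over dyadic scales, with a confidence budget for each scale;
- a VC bound inside each margin;
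- a Chernoff bound on the number of samples falling in each margin.

We need no margins, scales or VC bounds. On the other hand, their theorem covers log-concave distributions, while ours uses rotational symmetry.

### Radius of a Cell

Lybrand, Ma and Saab [6] use nets and singular value estimates to bound the radius by $O(n\log n\log k/k)$, retaining only a small subset of the constraints. In the plane, Kontorovich and Larsen [7, proof of Theorem 1.4] obtain a distribution-free tail bound, which for Gaussian data is the case $n=2$ of our Theorem 4.1.

## 2.2. Counting Faces of Random Polytopes

Two works are closest in method. Bárány, Hug, Reitzner and Schneider [8, Theorem 3.1] compute the expected number of facets of the convex hull of random points in a halfsphere. By duality, this is the expected number of vertices of our feasibility region, and the first bound in (4.2) below is a truncation of their integral. They also obtain an expected error of order $1/k$, with unspecified dependence on the dimension [8, Theorem 8.3].

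Baccelli and O'Reilly [9, Theorem 3.1] control the farthest point of the zero cell of a Euclidean Poisson hyperplane tessellation through the facets of a dual polytope, in the limit of large dimension.

Finally, a binomial tail of the same kind as ours appears in the work of Campi and Garatti [10], where it concerns the optimizer of a random convex program.

# 3 | Problem Formulation and Methods

This chapter sets up the isotropic Gaussian model of [1] and records the statement made there. Throughout, $n\ge2$, $m=n-1$, $\mathbb S$ is the unit sphere of $\mathbb R^n$, and logarithms are natural.

## 3.1. Offline Feasibility Problem

The dataset consists of $k$ pairs of context vectors $\mathbf c_1^i,\mathbf c_2^i\in\mathbb R^n$ and labels $y_i\in\{+1,-1\}$, where $+1$ means that the first answer is preferred. Put $\mathbf x_i=\mathbf c_1^i-\mathbf c_2^i$. The *feasibility cone* and the *feasibility region* are
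$$\mathbf C=\{\mathbf v\in\mathbb R^n:\ y_i\,\mathbf x_i^\top\mathbf v\ge0\ \text{ for all } i\},\qquad \mathbf V=\mathbf C\cap\mathbb S .$$

## 3.2. Model Assumptions

**Assumption 1 (Linear Preferences).** *There is $\mathbf v^*\in\mathbb S$ such that $y_i=+1$ exactly when $\mathbf x_i^\top\mathbf v^*\ge0$.*

**Assumption 2 (Isotropy).** *The $\mathbf x_i$ are independent with law $\mathcal N(\mathbf 0,\sigma^2I_n)$, where $\sigma>0$.*

For $\mathbf v\in\mathbb S$, let $\rho(\mathbf v)=\frac1\pi\arccos(\mathbf v^\top\mathbf v^*)\in[0,1]$ be its normalized angle to $\mathbf v^*$. Since $\|\mathbf v-\mathbf v^*\|=2\sin(\pi\rho(\mathbf v)/2)$, we have
$$2\rho(\mathbf v)\le\|\mathbf v-\mathbf v^*\|\le\pi\rho(\mathbf v).\tag{3.1}$$

**Definition 1 (Radius).** *The radius of the feasibility region is $R=\max_{\mathbf v\in\mathbf V}\rho(\mathbf v)$.*

## 3.3. The Claimed Sample Complexity

The Cutting Plane Preference Learner (CPPL) of [1] returns the normalized mean $\hat{\mathbf v}$ of $\mathbf V$. We take this mean with respect to surface measure. Write
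$$h=\Big\lceil\frac n2\Big\rceil,\qquad L=\log\frac{2h}{\delta},\qquad K=\frac{4\pi\sqrt h\,L}{\epsilon}.$$

**Claim 1 ([1, Theorem 4.2]).** *If $k\ge K$, then $\mathbb P(\|\hat{\mathbf v}-\mathbf v^*\|<\epsilon)>1-\delta$.*

The original wording speaks of the number of samples required. Its proof and the surrounding text present $K$ as a sufficient number, and we read it that way. Section 4.2.1 shows that $K$ samples are not always necessary either.

# 4 | Algorithm and Analysis

We first reduce the analysis of CPPL to a bound on $R$. We then prove that bound, starting from the planar picture, and close with the lower bound.

## 4.1. The Algorithm Returns a Feasible Vector

Let $k\ge n$. Almost surely any $n$ of the $\mathbf x_i$ are linearly independent. The linear function $\mathbf v\mapsto\sum_i y_i\mathbf x_i^\top\mathbf v$ is then strictly positive on $\mathbf C\setminus\{\mathbf 0\}$. Hence $\mathbf C$ contains no line, and the mean of $\mathbf V$ is nonzero. This mean lies in $\mathbf C$ by convexity, so $\hat{\mathbf v}\in\mathbf V$ and
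$$\|\hat{\mathbf v}-\mathbf v^*\|\le\pi R.$$
The same holds if the mean is taken over finitely many points of $\mathbf V$.

## 4.2. Sample Complexity

**Lemma 1 (Angles).**

*(a) A fixed $\mathbf v\in\mathbb S$ satisfies the $i$-th constraint with probability $1-\rho(\mathbf v)$.*

*(b) If $\mathbf u$ is uniform on $\mathbb S$, then $\rho(\mathbf u)$ has a density $f$ on $[0,1]$ with $f(t)\le m(\pi t)^{m-1}$.*

*Proof.* (a) This is the usual random hyperplane argument [11]. The projection of $\mathbf x_i$ onto a plane containing $\mathbf v$ and $\mathbf v^*$ has a uniform direction. Its inner products with these two vectors have opposite signs on two arcs of directions, each of length $\pi\rho(\mathbf v)$, out of a total length $2\pi$.

(b) In spherical coordinates, $f(t)=\sin^{m-1}(\pi t)/Z$. The numerator is at most $(\pi t)^{m-1}$, and
$$Z=2\int_0^{1/2}\sin^{m-1}(\pi t)\,dt\ \ge\ 2\int_0^{1/2}(2t)^{m-1}dt=\frac1m.\qquad\square$$

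### 4.2.1. 2d Case

For $n=2$ and $k\ge2$, the region $\mathbf V$ is an arc around $\mathbf v^*$. If $R\ge q$, where $q\le1/2$, then one of its endpoints has $\rho\ge q$. The candidate endpoints are the $2k$ points where the lines $\mathbf x_i^\perp$ meet the circle. Each has a uniform value $t$ of $\rho$, and it survives the other constraints with probability $(1-t)^{k-1}$. Thus
$$\mathbb P(R\ge q)\le2k\int_q^1(1-t)^{k-1}dt=2(1-q)^k .$$
For small $\epsilon$, the choice $q=\epsilon/\pi$ shows that $k\ge(\pi/\epsilon)\log(2/\delta)=K/4$ already suffices in the plane.

### 4.2.2. Generalization

In higher dimension, a vertex is cut out by $m$ constraints instead of one, and the argument is otherwise the same. We use one textbook fact [12, Chapter 8]: a polyhedral cone in $\mathbb R^n$ that contains no line is generated by its extreme rays, and each such ray satisfies $n-1$ linearly independent defining constraints with equality.

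**Theorem 4.1 (Radius of the Feasibility Region).** *Let $k\ge n$ and $0<q\le1/2$, and let $B\sim\mathrm{Bin}(k,q)$. Then*
$$\mathbb P(R\ge q)\ \le\ 2\pi^{n-2}\,\mathbb P(B\le n-2)\ \le\ 2(4\pi)^{n-2}e^{-3kq/4}.\tag{4.1}$$

*Proof.* Call the unit vectors on the extreme rays of $\mathbf C$ *vertices*. Since $\cos\pi q\ge0$, the set $\{\mathbf v:\mathbf v^\top\mathbf v^*>\|\mathbf v\|\cos\pi q\}$ is closed under sums and positive multiples. If it contains every vertex, it therefore contains $\mathbf V$. So $R\ge q$ forces some vertex to have $\rho\ge q$.

For each set $I$ of $m$ indices, choose by an independent fair coin one of the two unit vectors orthogonal to all $\mathbf x_i$ with $i\in I$, and call it $\mathbf u_I$. Every vertex is among the $2\binom km$ vectors $\pm\mathbf u_I$. By rotation invariance, each of these vectors is uniform on $\mathbb S$, and it is independent of the $k-m$ samples outside $I$. A vertex must satisfy those $k-m$ constraints, so a union bound and Lemma 1 give
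$$\mathbb P(R\ge q)\le2\binom km\int_q^1 f(t)(1-t)^{k-m}dt\le2\pi^{m-1}\int_q^1 m\binom km t^{m-1}(1-t)^{k-m}dt.\tag{4.2}$$

The last integrand is the density of the $m$-th smallest of $k$ independent uniform points in $[0,1]$. That point is at least $q$ exactly when at most $m-1$ of the points fall below $q$. The last integral therefore equals $\mathbb P(B\le m-1)$. By Markov's inequality,
$$\mathbb P(B\le m-1)\le4^{m-1}\,\mathbb E[4^{-B}]=4^{m-1}\Big(1-\frac{3q}4\Big)^k\le4^{m-1}e^{-3kq/4}.\qquad\square$$

**Theorem 4.2 (Corrected Sample Complexity in $n$ Dimensions).** *Let $0<\epsilon\le2$ and $0<\delta<1$. If*
$$k\ge\frac{14n+6\log(1/\delta)}{\epsilon},\tag{4.3}$$
*then, with probability greater than $1-\delta$, every $\mathbf v\in\mathbf V$ satisfies $\|\mathbf v-\mathbf v^*\|<\epsilon$. In particular, this holds for the output of CPPL.*

*Proof.* We have $k\ge n$. Take $q=\epsilon/4$. If $R<q$, the conclusion follows from (3.1). Moreover, $3kq/4\ge\frac{21}8n+\log(1/\delta)$ and $e^{21/8}>13>4\pi$. Hence (4.1) gives $\mathbb P(R\ge q)\le2(4\pi)^{-2}\delta<\delta$. $\square$

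### Intuition Behind the Bound

A union bound over roughly $(ek/m)^m$ candidates would ordinarily cost a term $m\log(k/m)$ in the exponent. Here each candidate is uniform on the sphere, so it falls within normalized angle $t$ of $\mathbf v^*$ with probability at most $(\pi t)^m$. The product of these two quantities depends on $k$ and $t$ only through $kt$. This is why no factor $\log(1/\epsilon)$ appears.

## 4.3. Lower Bound

The following argument is Long's [2], with volumes in place of packings. It uses Schläfli's formula [13, Theorem 1]: if any $n$ of the vectors $\mathbf x_1,\dots,\mathbf x_k\in\mathbb R^n$ are linearly independent, where $k\ge n$, then the hyperplanes $\mathbf x_i^\perp$ divide $\mathbb R^n$ into $2\sum_{j=0}^{m}\binom{k-1}{j}$ open regions.

**Theorem 4.3 (Lower Bound).** *Let $k\ge n$ and $\epsilon>0$. For every estimator $\hat{\mathbf v}\in\mathbb S$, possibly randomized, there is $\mathbf v^*\in\mathbb S$ such that*
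$$\mathbb P(\|\hat{\mathbf v}-\mathbf v^*\|<\epsilon)\le\Big(\frac{4.3\,k\epsilon}{n-1}\Big)^{n-1}.\tag{4.4}$$
*For CPPL, this holds for every $\mathbf v^*$.*

*Proof.* Draw $\mathbf v^*$ uniformly from $\mathbb S$, independently of the contexts and of the estimator's random seed. Condition on the contexts and the seed. The output now depends only on the labels, so it is constant as $\mathbf v^*$ ranges over one region. Since
$$\Big(\frac mk\Big)^m\sum_{j=0}^m\binom kj\le\Big(1+\frac mk\Big)^k\le e^m,$$
there are at most $2(ek/m)^m$ regions, and their boundaries have measure zero.

By (3.1) and Lemma 1(b), the probability that $\mathbf v^*$ lies within $\epsilon$ of a given unit vector is at most $\pi^{m-1}(\epsilon/2)^m$. Summing over the possible outputs, the probability of success is at most
$$\frac2\pi\Big(\frac{e\pi k\epsilon}{2m}\Big)^m\le\Big(\frac{4.3\,k\epsilon}{m}\Big)^m.$$
After removing the conditioning, this bounds the success probability on average over $\mathbf v^*$, and hence for some $\mathbf v^*$.

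Finally, rotating $\mathbf v^*$ and all the $\mathbf x_i$ together rotates the output of CPPL in the same way. Its success probability is thus the same for every $\mathbf v^*$. $\square$

# 5 | Comparison and Results

We now test Claim 1 against the two bounds. Its validity is governed by the ratio of $L$ to $\sqrt h$. In this chapter $0<\delta\le1/2$, as in the planar theorem from which [1] derives the claim.

## 5.1. Where the Claim Fails

**Corollary 1 (Counterexamples).** *Suppose that $0<\epsilon\le1/10$ and $L\le\sqrt h/40$. With $k=\max\{\lceil K\rceil,n\}$ samples, CPPL has error below $\epsilon$ with probability at most $0.7^{\,n-1}$. Claim 1 is therefore false for these parameters.*

*Proof.* Since $L\ge\log4>1$, we have $h\ge1600$. Also $K\epsilon\le\pi h/10$ and $n\epsilon\le h/5$, so $k\epsilon\le\pi h/10+1/10\le0.32h$. As $n-1\ge2h-2$,
$$\frac{4.3\,k\epsilon}{n-1}\le\frac{1.376\,h}{2h-2}\le0.7 .$$
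Now apply Theorem 4.3. $\square$

For each fixed $\delta$, the condition on $L$ holds in all sufficiently large dimensions. For example, take $n=10^6$, $\epsilon=0.1$ and $\delta=0.05$. Then $L<16.9$ and $\sqrt h/40>17.6$. The claim promises a success probability above $0.95$, while the true value is at most $0.7^{999999}$. By Theorem 4.3, changing the estimator cannot rescue the claim.

The faulty step in [1] is the application of the planar theorem to each pair of coordinates. A label reveals the sign of the whole sum $\mathbf x_i^\top\mathbf v^*$. It does not reveal the sign of the contribution of two coordinates, so the planar constraints needed in that step are never observed.

## 5.2. Where the Claim Holds

**Corollary 2 (Recovery of the Printed Formula).** *Suppose that $0<\epsilon\le\pi/2$, and that either $L\ge3\sqrt h$ or $n\le8$. Then Claim 1 is true, and its guarantee holds simultaneously for all vectors of $\mathbf V$.*

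*Proof.* In both cases $k\ge K\ge8\sqrt h\,L\ge n$. By Theorem 4.1 with $q=\epsilon/\pi$, the failure probability is at most
$$F=2(4\pi)^{2h-2}e^{-3\sqrt h\,L}.$$

Suppose that $L\ge3\sqrt h$. Using $\log(2/\delta)\le\sqrt h\,L$ and $\log4\pi<3$, we get $\log(F/\delta)<6h-2\sqrt h\,L\le0$.

Suppose instead that $n\le8$, so that $h\le4$. The ratio $F/\delta$ is proportional to $\delta^{3\sqrt h-1}$. It is therefore largest at $\delta=1/2$, where it equals $4(4\pi)^{2h-2}/(4h)^{3\sqrt h}$. Table 5.1 shows that this is less than $1$. $\square$

| $h$ | $4(4\pi)^{2h-2}$ is at most | $(4h)^{3\sqrt h}$ is at least |
|---|---|---|
| 1 | $4$ | $4^3=64$ |
| 2 | $632$ | $8^4=4096$ |
| 3 | $10^5$ | $12^5=248832$ |
| 4 | $1.6\cdot10^7$ | $16^6=16777216$ |

Table 5.1: The four cases with $n\le8$.

The dimensions $2$, $3$ and $7$ used in the experiments of [1] all fall in this range.

# 6 | Conclusions

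The $\sqrt n$ sample complexity stated in [1] cannot be achieved by any estimator at fixed confidence. The correct order is $(n+\log(1/\delta))/\epsilon$. We proved that every feasible vector attains it, with explicit constants, by a single union bound over vertices. Theorem 4.3 shows that the term $n/\epsilon$ is necessary for small $\epsilon$, and the necessity of the term $\log(1/\delta)/\epsilon$ is shown in [2].

## 6.1. Future Works

Our constants are not optimized, and Chapter 5 does not decide Claim 1 when $n>8$ and $\sqrt h/40<L<3\sqrt h$. We have also not treated the non-isotropic and binomial models of [1]. There the candidate vertices are no longer uniform on the sphere, so an extension would need a substitute for Lemma 1.
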